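# Efficient Empirical Likelihood Estimation of Linear Functionals With Nearly As Many Constraints As Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we show that the empirical likelihood weighted estimator of a linear functional can remain semiparametrically efficient with $n/(\log n)^A$ constraints, where $A$ is an absolute constant. Wang and Peng required $o(n^{1/4})$ known or $o(n^{1/6})$ estimated constraints. We prove a general theorem under conditions on the reproducing kernel of the constraints. Without modifying their estimators, we obtain the new rate for three kinds of side information: (1) symmetry, with known or estimated constraints, (2) known marginals, and (3) equal but unknown marginals. Case (1) needs no new assumption. In cases (2) and (3) the copula density is assumed bounded away from zero and infinity. In every case the rate is optimal up to the logarithmic factor.

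## 1. Introduction

Let $Z_1,\dots,Z_n$ be a random sample from a distribution $Q$, and consider the estimation of $\theta=\int\psi\,dQ$ for a square-integrable, possibly vector-valued $\psi$. Side information is given by a sequence of functions $u_1,u_2,\dots$, of which the first $m=m_n$ are used. We write $\mathbf u_n=(u_1,\dots,u_m)^\top$ and assume

**(C)** $\int\mathbf u_n\,dQ=0$, and $\mathbf W_n=\int\mathbf u_n\mathbf u_n^\top dQ$ is finite and nonsingular.

The empirical likelihood (EL) weights and the *EL-weighted estimator* are defined by
$$
\pi_j=\frac1n\,\frac1{1+\zeta^\top\mathbf u_n(Z_j)},\qquad \sum_{j=1}^n\pi_j\mathbf u_n(Z_j)=0,\qquad \tilde\theta_n=\sum_{j=1}^n\pi_j\psi(Z_j).\tag{1.1}
$$
The weights *exist* if there is a solution $\zeta$ with all $\pi_j>0$. They are then unique and sum to one.

Let $\varphi_0$ be the projection of $\psi$ onto the closed span $[\mathbf u_\infty]$ of all the constraints, and let a bar denote a sample average. We call the estimator *efficient* if the weights exist with probability tending to one, $\max_j|n\pi_j-1|=o_p(1)$, and for every square-integrable $\psi$,
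$$
\tilde\theta_n=\bar\psi-\bar\varphi_0+o_p(n^{-1/2}).\tag{1.2}
$$
Then $\sqrt n(\tilde\theta_n-\theta)\Longrightarrow\mathscr N(0,\Sigma_0)$ with $\Sigma_0=\operatorname{Var}\psi-\operatorname{Var}\varphi_0$. This is the semiparametric bound whenever the tangent space is $[\mathbf u_\infty]^\perp$, as it is in the three models below; see Bickel, Ritov and Wellner (1991), Peng and Schick (2005) and Wang and Peng (2023b).

Empirical likelihood is due to Owen (1988), and Qin and Lawless (1994) proved efficiency for fixed $m$. For the likelihood ratio statistic, Hjort, McKeague and Van Keilegom (2009) allowed $m=o(n^{1/3})$, Chen, Peng and Qin (2009) approached $n^{1/2}$, and Peng and Schick (2013) admitted estimated constraints. Shen and Xu (2026) reached $m=o((n/\log n)^{2/3})$ for uniformly sub-Gaussian constraints, a class that excludes trigonometric bases.

For point estimation, Portier and Segers (2019) treated the least squares analogue of (1.1) with $m=o(n^{1/2})$. Song (2025) obtained higher dimensions in regression adjustment by adding Neumann series corrections to the estimator.

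The closest work is that of Wang and Peng (2023a, 2023b). The hypotheses of Theorem 1.1 of the latter paper give (1.2), but they force $m^4=o(n)$. Its applications with estimated constraints assume $m^6=o(n)$.

Our conditions concern the kernel $K(z,z')=\mathbf u_n(z)^\top\mathbf W_n^{-1}\mathbf u_n(z')$ and a number $L=L_n\ge\log n$. The first bounds the leverage and the Lebesgue constant.

**(L)** $\sup|K|\le Lm$, and the integral of $|K|$ in either variable is at most $L$ everywhere.

Graphs below may have loops and multiple edges. For a connected graph $\Gamma$ with root $o$, $v$ vertices and $e$ edges, put $\chi=e-v+1$ and
$$
f_\Gamma(z_o)=m^{-\chi}\int\prod_{ij\in\Gamma}K(z_i,z_j)\prod_{i\ne o}dQ(z_i).
$$
The second condition says that the kernel looks nearly the same from every point.

**(H)** $\operatorname{Var}f_\Gamma(Z_1)\le L^{2e}/m$ for every such $\Gamma$.

For a single loop, (H) says that the leverage $K(Z_1,Z_1)$, whose mean is $m$, has standard deviation at most $L\sqrt m$. Lemma 2.3 gives a simple way to check (H).

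**Theorem 1.1.** *There is an absolute constant $A$ with the following property. Suppose that (C) and (L) hold, $m\to\infty$ and $mL^A\le n$. Then the EL-weights exist with probability tending to one, $\max_j|n\pi_j-1|=o_p(1)$, and there are nonrandom $\beta_n$ such that*
$$
\tilde\theta_n=\bar\psi-\bar\varphi_0+\beta_n+o_p(n^{-1/2}).
$$
*If (H) also holds, then $\tilde\theta_n$ is efficient.*

The method also handles constraints estimated from ranks, and gives the following comparison.

| Side information | Wang and Peng (2023b) | Efficient here for | Weights fail to exist for |
|---|---|---|---|
| Symmetry, known constraints | $m=o(n^{1/4})$ | $m\le n/(\log n)^A$ | $m\ge n$ |
| Symmetry, estimated constraints | $m=o(n^{1/6})$ | $m\le n/(\log n)^A$ | $m\ge n$ |
| Known marginals | $m=o(n^{1/4})$ | $m\le n/(\log n)^A$ | $m\ge4n/\log n$ |
| Equal marginals, estimated constraints | $m=o(n^{1/6})$ | $m\le n/(\log n)^A$ | $m\ge2n$ |

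In the first two rows our distributional assumptions are theirs. In the last two we use the stronger condition (D) of Section 4. We have not optimized $A$.

The rest of the article is arranged as follows. Section 2 proves Theorem 1.1. Sections 3, 4 and 5 treat symmetry, known marginals and equal marginals. Section 6 proves the last column of the table. The Appendix contains two auxiliary lemmas.

## 2. The expansion of the EL-weights

In this section we expand the weights to an order proportional to $\log n$ and bound each term by a graph integral. Expansions of fixed order are classical; see Newey and Smith (2004).

Working coordinatewise, we take $\psi$ real. We write $\mu f=\int f\,d\mu$ and $h=m/n$, and let $N$ be the least even integer with $N\ge\log n$. The letter $C$ denotes absolute constants. We choose $A$ large relative to these, and take $n$ large enough that $L$ exceeds any given constant.

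**The series.** Let $P$ be a probability measure. Let $V$ be a finite-dimensional space of functions of $P$-mean zero, with orthonormal basis $\mathbf v$, whose kernel $K(z,z')=\mathbf v(z)^\top\mathbf v(z')$ satisfies (L). Let $P_n$ be the empirical measure of random points $z_1,\dots,z_n$, not necessarily independent, and put $\Delta=P_n-P$. Denote by $\Pi$ the projection onto $V$, and set $\xi=\psi-P\psi-\Pi\psi$.

Put $w_0=1$ and, for $k\ge1$,
$$
\begin{gathered}
y_k=\sum_{s\ge2}(-1)^s\sum_{\substack{k_1+\dots+k_s=k\\ k_i\ge1}}g_{k_1}\cdots g_{k_s},\\
g_k(z)=\Delta\big(K(z,\cdot)w_{k-1}\big)+P\big(K(z,\cdot)y_k\big),\qquad w_k=y_k-g_k.
\end{gathered}\tag{2.1}
$$
Then $g_k\in V$, and $\sum t^kw_k=1/(1+\sum t^kg_k)$ as formal power series. Define
$$
R_k(f)=P(fw_k)+\Delta(fw_{k-1}),\qquad R_k=R_k(\xi).
$$
By (2.1), $R_k(f)=0$ for $f\in V$. Also $R_1=P_n\xi$.

**Lemma 2.1.** *Let $mL^A\le n$, $\|\xi\|\le\tau$ and $EP_n|\xi|\le\tau$. Suppose that for all $z$ and $k\le N$,*
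$$
E\,g_k(z)^N\le(L^Ch)^{kN/2},\qquad E\operatorname{tr}\big(\Delta(\mathbf v\mathbf v^\top)\big)^N\le m(L^Ch)^{N/2}.\tag{2.2}
$$
*Then, with probability tending to one, the EL-weights for $V$ exist and $\max_j|n\pi_j-1|\le C/L$. Moreover,*
$$
\sum_j\pi_j\psi(z_j)=P_n(\psi-\Pi\psi)+\sum_{k=2}^NR_k+O_p(\tau/n).\tag{2.3}
$$
*The sum over $k$ is $o_p(\tau n^{-1/2})$ if*
$$
ER_k^2\le\tau^2m^{-1}(L^Ch)^k,\qquad2\le k\le N.\tag{2.4}
$$

The bounds in the proof depend only on $n,m,L,\tau$, so the lemma may be applied conditionally.

PROOF. For $g\in V$, Hölder's inequality and (L) give $\|g\|_\infty\le Lm^{1/N}\|g\|_{L_N(P)}$. Hence $E\|g_k\|_\infty\le3L(L^Ch)^{k/2}$. By (2.2) and Markov's inequality, with probability tending to one,
$$
\|g_k\|_\infty\le L^{-k}\quad(k\le N),\qquad P_nf^2\ge\|f\|^2/2\quad(f\in V).
$$
Work on this event, and put $g^*=\sum_{k=1}^Ng_k$ and $w^*=\sum_{k=0}^Nw_k$. The $k$th coefficient of $1/(1+\sum_{i\le N}t^ig_i)$ is bounded by $(2/L)^k$. Thus $\|w_N\|_\infty$ and $\|w^*-1/(1+g^*)\|_\infty$ are at most $(2/L)^N\le n^{-5}$. For any integrable $f$,
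$$
P_n(fw^*)=Pf+\sum_{k=1}^NR_k(f)+\Delta(fw_N).\tag{2.5}
$$

For $f\in V$ we have $\|f\|_\infty\le\sqrt n\|f\|$, so (2.5) gives $|P_n(f/(1+g^*))|\le3n^{-9/2}\|f\|$. On the ball $\|f\|\le n^{-2}$ in $V$, Taylor's formula therefore yields
$$
P_n\log(1+g^*+f)-P_n\log(1+g^*)\le3n^{-9/2}\|f\|-\|f\|^2/7.
$$
The right side is negative on the boundary. So the left side has an interior maximum, which solves the EL equation. The resulting weights satisfy $|n\pi_j-w^*(z_j)|\le1/n$.

Since $\sum\pi_j\psi(z_j)=P\psi+\sum\pi_j\xi(z_j)$, (2.3) follows from (2.5) with $f=\xi$. Under (2.4), the $L_2$ norm of $\sum_{k=2}^NR_k$ is at most $2\tau L^Ch\,m^{-1/2}=2\tau L^C\sqrt{h/n}$, and $L^C\sqrt h\to0$. ∎

**Trees.** Iterating (2.1) writes $g_k(z)$ as a signed sum of *tree integrals*. Each is the product of $K$ over the edges of a rooted tree. The root is fixed at $z$, exactly $k$ vertices are integrated against $\Delta$, and the others against $P$. Every non-root $P$-vertex has at least two children, so there are at most $2k$ vertices. Distinct terms give distinct two-coloured plane trees, so there are at most $C^k$ terms.

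The same description holds for $R_k$, except that the root carries the factor $\xi$ and is integrated too. By Minkowski's inequality, the bounds on $g_k$ and $R_k$ need only be proved for a single tree integral.

**Graph integrals.** Let $(\Omega,\nu)$ be a probability space. Let each edge $ij$ of a connected rooted graph $\Gamma$ carry its own kernel $D_{ij}$ on $\Omega$. Put
$$
\omega_\Gamma=m^{-\chi}\prod_{ij\in\Gamma}D_{ij}(t_i,t_j),
$$
and let $f_\Gamma$ be the integral of $\omega_\Gamma$ over the non-root variables.

**Lemma 2.2.** *Suppose that all the kernels satisfy (L). The integral of $|\omega_\Gamma|$ over all but one variable is at most $L^e$. The integral over all but two variables is at most $L^em$. It is at most $L^e$ if these two vertices are joined by a kernel bounded by $L$. For any vertices $i,j$,*
$$
\int|f(t_i)g(t_j)\omega_\Gamma|\le L^e\|f\|\|g\|.\tag{2.6}
$$

PROOF. Choose a spanning tree, bound each of the $\chi$ other edges by $Lm$, and integrate from the leaves. With two fixed variables, first bound one edge of the tree path between them by its supremum. For the third assertion, choose the tree to contain the given edge. The Cauchy–Schwarz inequality and the first assertion give (2.6). ∎

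PROOF OF THEOREM 1.1. Take $P=Q$ and $\tau=\|\psi\|$. By independence,
$$
E\Delta^{\otimes q}=n^{-q}\sum_{\mathcal A}(n)_{|\mathcal A|}\bigotimes_{B\in\mathcal A}E(\delta_{Z_1}-Q)^{\otimes B},\tag{2.7}
$$
where $\mathcal A$ runs over the partitions of $\{1,\dots,q\}$ without singletons and $(n)_a$ is the falling factorial. Expand the tensor powers.

Call the identification of two vertices, keeping all edges, a *merge*. For $q\le N^2$, the expectation of an integral with $q$ vertices of type $\Delta$ becomes a sum of at most $L^{Cq}$ integrals against $Q$. Each is over a graph obtained by $d\le q-|\mathcal A|$ merges. Since $q-|\mathcal A|\ge q/2$, its coefficient is bounded by
$$
n^{-(q-|\mathcal A|)}\le h^{q/2}m^{-(q-|\mathcal A|)}\le h^{q/2}m^{-d}.\tag{2.8}
$$
Each merge raises $e-v$ by one. We apply this in three situations.

(i) The $N$th power of a tree integral of $g_k(z)$ is a tree integral with $q=kN$. After merging, $\chi=d$. Lemma 2.2 gives the first bound in (2.2).

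(ii) The trace in (2.2) is the integral over a cycle with $q=N$. After merging, $\chi=d+1$, which gives the second bound.

(iii) The square of a tree integral $\varrho$ of $R_k$ involves two disjoint trees, with $q=2k$. If the merged graph is connected, then $\chi=d-1$, and (2.6) bounds the term by $h^km^{-1}L^{4k}\tau^2$. Otherwise there are two components $\Gamma_1,\Gamma_2$ with $\chi_1+\chi_2=d$, and the term is bounded by
$$
h^k\,|Q(\xi f_{\Gamma_1})|\,|Q(\xi f_{\Gamma_2})|.\tag{2.9}
$$
As $Q\xi=0$, condition (H) bounds (2.9) by $h^km^{-1}L^{4k}\tau^2$ as well.

This proves (2.4) under (H). Since $\Pi\psi\to\varphi_0$ in $L_2(Q)$ and both have mean zero, $P_n(\Pi\psi-\varphi_0)=o_p(n^{-1/2})$. Lemma 2.1 now gives efficiency.

Without (H), (2.9) is still at most $h^kL^{4k}\tau^2$, and we bound $\operatorname{Var}\varrho$ instead. The partitions with no block meeting both trees reproduce $(E\varrho)^2$, except that $(n)_{a+b}$ replaces $(n)_a(n)_b$. This is a relative change of at most $2k^2/n$ in each term. If a block meets both trees but the merged graph is disconnected, then $d<q-|\mathcal A|$, and (2.8) has a spare factor $1/m$. Hence $\operatorname{Var}R_k$ satisfies the bound (2.4), and the first assertion follows with $\beta_n=\sum_{k=2}^NER_k$. ∎

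**Checking (H).** Let a group of $\nu$-preserving bijections act transitively on $\Omega$. Call a kernel $D$ *nearly stationary* if the following hold.

- $D$ satisfies (L).
- The functions $\int D(\cdot,t)\,d\nu(t)$ and $\int D(s,\cdot)\,d\nu(s)$ have standard deviation at most $Lm^{-1/2}$.
- There is a group-invariant kernel $D^\circ$ satisfying (L) such that
$$
\iint(D-D^\circ)^2\,d\nu^2\le L^2,\qquad\int(D-D^\circ)^2(t,t)\,d\nu(t)\le L^2m.
$$

A kernel bounded by $L$ that has the second property is called *flat*. It is nearly stationary, with $D^\circ=0$.

**Lemma 2.3.** *Suppose that all kernels on $\Gamma$ are nearly stationary.*

*(a) The standard deviation of $f_\Gamma$ is at most $eL^em^{-1/2}$.*

*(b) Fix an edge between distinct vertices $i,j$. Omit its kernel from $\omega_\Gamma$ and integrate out all variables except $t_i,t_j$. The result is within $eL^em^{-1/2}$, in $L_2(\nu^2)$, of a constant bounded by $L^e$.*

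PROOF. (a) Suppose first that $\Gamma$ has no bridge. Replace the kernels by their invariant versions one at a time. Replacing the kernel $D$ of the edge $ij$ changes $\omega_\Gamma$ by $m^{-1}(D-D^\circ)(t_i,t_j)\,\omega_{\Gamma'}$, where $\Gamma'=\Gamma-ij$ is connected. Whether or not $i=j$, Lemma 2.2 gives
$$
\int(D-D^\circ)^2(t_i,t_j)\,|\omega_{\Gamma'}|\le L^{e+1}m.
$$
By the Cauchy–Schwarz inequality, $f_\Gamma$ changes by at most $L^em^{-1/2}$ in $L_2$. After all $e$ replacements it is invariant, hence constant.

We treat bridges by induction on $e$. Let a bridge with kernel $D$ join the vertex $i$ of the root component $\Gamma_1$ to the root of the other component $\Gamma_2$. Let these components have $e_1$ and $e_2$ edges. The function $\tilde f=\int D(\cdot,t)f_{\Gamma_2}(t)\,d\nu(t)$ is bounded by $L^{e_2+1}$. Splitting $f_{\Gamma_2}$ into its mean and a remainder shows that $\tilde f$ has standard deviation at most $(e_2+1)L^{e_2+1}m^{-1/2}$. Now
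$$
f_\Gamma=(\nu\tilde f)f_{\Gamma_1}+\int(\tilde f-\nu\tilde f)(t_i)\,\omega_{\Gamma_1}.
$$
The induction hypothesis and (2.6) give the claim.

(b) If $ij$ is a bridge, the function is $f_{\Gamma_1}(t_i)f_{\Gamma_2}(t_j)$, and (a) applies. Otherwise, Lemma 2.2 applied to $\Gamma-ij$ bounds its supremum by $L^{e-1}$ and its $L_1$ norm by $L^{e-1}/m$. The constant can then be taken to be zero. ∎

From now on $L=(\log n)^3$, and $A$ is a sufficiently large absolute constant. The space $\Omega$ is $(0,1]$ or a grid $\Omega_M=\{1/M,\dots,1\}$, with the uniform measure $\nu$ and the rotations modulo one.

## 3. Efficient estimation under symmetry and the EL-weighted spatial median

Suppose that a known function $\varepsilon=\varepsilon(Z)$ is symmetric about zero and has a continuous distribution function $F$. With $G=2F-1$, the known constraints are $\sin(k\pi G(\varepsilon))$, $k\le m$. The estimated constraints use $\mathbb G=2\mathbb F-1$ in place of $G$, where $\mathbb F$ is the empirical distribution function of the $2n$ values $\pm\varepsilon_j$. Here $\varphi_0$ is the odd part of $\mu(\varepsilon)=E(\psi(Z)\mid\varepsilon)$.

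**Theorem 3.1.** *If $m\to\infty$ and $m\le n/(\log n)^A$, then the EL-weighted estimator is efficient, both with the known and with the estimated constraints.*

PROOF. Let $D_{\sin}(s,t)=2\sum_{k\le m}\sin(k\pi s)\sin(k\pi t)$.

*Known constraints.* The sign $\sigma$ of $\varepsilon$ and $t=|G(\varepsilon)|$ are independent and uniform, and $K=\sigma\sigma'D_{\sin}(t,t')$. Thus $f_\Gamma$ vanishes unless all degrees in $\Gamma$ are even, in which case it equals the graph integral of $D_{\sin}$. Lemmas A.1(a) and 2.3(a) give (L) and (H) with $2L$ in place of $L$, and Theorem 1.1 applies.

*Estimated constraints.* Condition on the ordered absolute values $T_1<\dots<T_n$ of the $\varepsilon_j$. Their signs $\sigma_1,\dots,\sigma_n$ are independent and uniform. Let $P$ be uniform on $\Omega_n\times\{\pm1\}$, and let $P_n$ be the empirical measure of the points $(r/n,\sigma_r)$.

At the point $(t,\sigma)$, the value of $\mathbb G$ is $\sigma(t-a_\sigma)$, where $a_1=0$ and $a_{-1}=1/n$. Under $P$ this is uniform on $\{1-n,\dots,n\}/n$. So the estimated constraints have $P$-mean zero and are orthogonal, and their span $V$ has kernel
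$$
K=\sigma\sigma'D_{\sin}(t-a_\sigma,t'-a_{\sigma'}).
$$
For fixed signs this is nearly stationary, by Lemma A.1(b).

For a function $f$ of $\varepsilon$, put $f^*(r/n,\sigma)=f(\sigma T_r)$, so that $E\|f^*\|^2=Ef(\varepsilon)^2$. We apply Lemma 2.1 to $\mu^*$, with $\tau=\|\mu^*\|=O_p(1)$.

The density of $\Delta$ with respect to $P$ at $(r/n,\sigma)$ is $\sigma\sigma_r$. The moment–cumulant formula gives
$$
E\prod_{i\le q}\sigma_{r_i}=\sum_{\mathcal A}\prod_{B\in\mathcal A}\kappa_{|B|}\,\mathbf 1[\text{the }r_i,\ i\in B,\text{ are equal}],
$$
where the cumulants of a random sign satisfy $\kappa_1=0$ and $|\kappa_b|\le b^{2b}$. A nonzero term has $d=q-|\mathcal A|\ge q/2$ merges. Its coefficient is at most $L^{Cq}n^{-d}\le L^{Cq}h^{q/2}m^{-d}$.

After fixing the signs of all vertices, (i)–(iii) of Section 2 therefore apply on $\Omega_n$. Only the factors in (2.9) need attention; they are now of the form $\int\xi(t,\sigma)f_\Gamma(t)\,d\nu(t)$. By Lemma A.1(b), the function $(t,\sigma)\mapsto\sigma$ is within $\sqrt{3/m}$ of $V$. Since $\xi$ is orthogonal to $V$ and to the constants,
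$$
\Big|\int\xi(t,\sigma)\,d\nu(t)\Big|\le\tau\sqrt{3/m},\qquad\sigma=\pm1.
$$
Together with Lemma 2.3(a), this bounds each factor by $\tau L^{Ck}m^{-1/2}$. Thus (2.2) and (2.4) hold, and
$$
\sum_j\pi_j\mu(\varepsilon_j)=P_n(\mu^*-\Pi\mu^*)+o_p(n^{-1/2}).
$$

Next, $\|\Pi\mu^*-\varphi_0^*\|=o_p(1)$. By density it suffices to check this for $\mu=f\circ G$, with $f$ a fixed trigonometric polynomial of period two. In that case $\mu^*$ is uniformly within $o_p(1)$ of $f\circ\mathbb G$. For large $n$ the projection of $f\circ\mathbb G$ is the odd part of $f$ composed with $\mathbb G$, which proves the claim.

The function $\Pi\mu^*-\varphi_0^*$ has $P$-mean zero. Its $P_n$-mean thus has conditional second moment at most $\|\Pi\mu^*-\varphi_0^*\|^2/n=o_p(1/n)$.

Finally, the weights depend only on the $\varepsilon_j$. Given these, $\sum_j(\pi_j-1/n)(\psi(Z_j)-\mu(\varepsilon_j))$ is centred, with variance $O_p(L^{-2}n^{-1})$. This proves (1.2). ∎

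**The spatial median.** Let $Z$ take values in $\mathbb R^p$. Suppose that $x\mapsto E(\|Z-x\|-\|Z\|)$ has a positive definite Hessian $\mathbf J$ at its minimizer $x_0$, and that $Q\{x_0\}=0$. This holds if $p\ge2$ and $Z$ has a locally bounded density (Chaudhuri, 1992).

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, any minimizer $\tilde x_n$ of $\sum_j\pi_j\|Z_j-x\|$ satisfies*
$$
\sqrt n(\tilde x_n-x_0)\Longrightarrow\mathscr N(0,\mathbf J^{-1}\Sigma_0\mathbf J^{-1}),
$$
*where $\Sigma_0$ corresponds to $\psi(z)=(z-x_0)/\|z-x_0\|$.*

PROOF. For fixed $t$, put $r_j=\|Z_j-x_0-t/\sqrt n\|-\|Z_j-x_0\|+t^\top\psi(Z_j)/\sqrt n$. Then $0\le\sqrt n\,r_j\le2\|t\|$ and $\sqrt n\,r_1\to0$ almost surely. Hence $\sum r_j$ has vanishing variance and converges in probability to $t^\top\mathbf Jt/2$. Since $r_j\ge0$, so does $\sum n\pi_jr_j$.

The rescaled criterion is therefore convex and equal to $t^\top\mathbf Jt/2-\sqrt n\,t^\top\tilde\theta_n+o_p(1)$ for each $t$. By the convexity lemma of Hjort and Pollard (1993), its minimizer is $\mathbf J^{-1}\sqrt n\,\tilde\theta_n+o_p(1)$. ∎

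## 4. Efficient estimation with known marginals

Let $Z=(X,Y)$ have known continuous marginal distribution functions. After the probability integral transform we may take both marginals uniform. We assume

**(D)** The transformed pair has a density $c$ with $\rho\le c\le1/\rho$ for some $\rho>0$.

The lower bound is condition (K) of Wang and Peng (2023b). The upper bound is additional. No smoothness of $c$ is required.

The constraints are $\mathbf b(x)$ and $\mathbf b(y)$, where $\mathbf b(t)=(\sqrt2\cos k\pi t)_{k=1}^m$. Their closed span consists of the additive functions of mean zero.

**Theorem 4.1.** *Assume (D). If $m\to\infty$ and $m\le n/(\log n)^A$, then the EL-weighted estimator is efficient.*

PROOF. There are $2m$ constraints. The proof of Theorem 1.1 does not use that the number $m$ in (L) and (H) equals the dimension, so we keep $m$ in these conditions.

Let $D(s,t)=\mathbf b(s)^\top\mathbf b(t)$. By Lemma A.1(a), $D$ is nearly stationary and $\Lambda=\sup_s\int|D(s,t)|\,d\nu(t)=O(\log n)$. Put $\mathbf C=\iint\mathbf b(x)\mathbf b(y)^\top c(x,y)\,d\nu^2$. Direct estimation and Bessel's inequality give
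$$
|\mathbf b(s)^\top\mathbf C\mathbf b(t)|\le\Lambda^2\sup c,\qquad\|\mathbf C\mathbf b(t)\|,\ \|\mathbf C^\top\mathbf b(t)\|\le\Lambda\sup c.\tag{4.1}
$$

We have $\mathbf W_n=\mathbf I+\mathbf B$, where $\mathbf B$ has zero diagonal blocks and off-diagonal blocks $\mathbf C,\mathbf C^\top$. By (D), $\mathbf W_n\ge\rho\mathbf I$. The identity $\mathbf W_n^{-1}=\mathbf I-\mathbf B+\mathbf B\mathbf W_n^{-1}\mathbf B$ and (4.1) show that
$$
K(z,z')=D(x,x')+D(y,y')+S_1(x,x')+S_2(x,y')+S_3(y,x')+S_4(y,y'),
$$
where each $S_i$ is $O(\log^2n)$ and integrates to zero in either variable. So the $S_i$ are flat, as is $c$. Condition (L) holds with $6L$.

To check (H), *double* the graph $\Gamma$. Replace each vertex by two vertices $x,y$ joined by an edge with kernel $c$, called a *link*. Replace each original edge by one of the six summands of $K$. This produces $6^e$ connected graphs on $\Omega$, each with at most $2e+1$ edges and with the same $\chi$ as $\Gamma$.

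Apply Lemma 2.3(b) to the link of the root. For $e\ge1$, the standard deviation of $f_\Gamma$ under $Q$ is at most
$$
\rho^{-1/2}6^e(2e+1)L^{2e+1}m^{-1/2}\le L^{4e}m^{-1/2}.
$$
Theorem 1.1 applies with $L^4$ in place of $L$. ∎

## 5. Efficient estimation with equal marginals

Now let $X$ and $Y$ have the same unknown continuous distribution function. Let $\mathbb H$ be the empirical distribution function of the $2n$ pooled values. The estimated constraints are $\mathbf b(\mathbb H(x))-\mathbf b(\mathbb H(y))$.

The weights depend only on ranks, so in the analysis we may again take the marginals uniform. Under (D), the functions $a(x)-a(y)$ with $a\in L_2$ form a closed subspace of $L_2(Q)$, and $\varphi_0$ is the projection of $\psi$ onto it.

**Theorem 5.1.** *Assume (D). If $m\to\infty$ and $m\le n/(\log n)^A$, then the EL-weighted estimator with these estimated constraints is efficient.*

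**Remark 5.1.** A Taylor expansion of $\mathbf b(\mathbb H)$ is not useful once $m$ exceeds $\sqrt n$. We condition on the pooled order statistics instead. The constraints then become nonrandom, and the sample becomes a weighted random matching.

PROOF OF THEOREM 5.1. Constants $C_\rho$ depend only on $\rho$. Let $\Omega=\Omega_{2n}$, and let $T=(T_t)_{t\in\Omega}$ be the pooled order statistics. Let $P_n$ be the empirical measure of the pairs $(\mathbb H(X_j),\mathbb H(Y_j))\in\Omega^2$.

For a function $f$ on the unit square, put $f^*(s,t)=f(T_s,T_t)\mathbf 1[s\ne t]$. By (D), $E\|f^*\|_{\nu^2}^2\le C_\rho Qf^2$. Let $c_0=c^*$ and $dP_0=c_0\,d\nu^2$.

Given $T$, the rank pairs form a directed perfect matching of $\Omega$, with probability proportional to the product of $c_0$ over its pairs. Call $z_1,\dots,z_r\in\Omega^2$ *disjoint* if their $2r$ endpoints are distinct. For disjoint pairs define $\phi$, with $\phi(\emptyset)=1$, and its differences $\nabla_r$ by
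$$
\begin{gathered}
\Pr(z_1,\dots,z_r\text{ are in the matching}\mid T)=\phi(z_1,\dots,z_r)\prod_{i\le r}nP_0\{z_i\},\\
\nabla_r(z_1,\dots,z_r)=\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}\phi(z_I).
\end{gathered}\tag{5.1}
$$
Then $\phi(z_I)=\sum_{J\subset I}\nabla_{|J|}(z_J)$. Set $\nabla_r=0$ on tuples that are not disjoint.

*Step 1: the reference measure.* Let $\lambda,\lambda'$ be the row and column integrals of $c_0$, and put $\delta=n^{-1/2}\log n$. With probability tending to one,
$$
|\lambda-1|,\ |\lambda'-1|\le\delta/2,\qquad|\nabla_r|\le(L^C/\sqrt n)^r\quad(1\le r\le N^2)\tag{5.2}
$$
everywhere. The first bounds follow from Hoeffding's inequality, applied given each observation to the other $n-1$. The last follows from Lemma A.2 with $q=\log n$, the inequality $\max|\nabla_r|\le(2n)^{2r/q}\|\nabla_r\|_{L_q(\nu^{2r})}$, and Markov's inequality. Fix $T$ satisfying (5.2).

We correct the marginals of $P_0$ by the rank-one rounding of Altschuler, Weed and Rigollet (2017). Put $\ell=1-(1-\delta)\lambda$ and $\ell'=1-(1-\delta)\lambda'$. These functions take values in $[\delta/2,3\delta/2]$ and have the same mean. Define
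$$
c_1(s,t)=(1-\delta)c_0(s,t)+\ell(s)\ell'(t)/\nu\ell,\qquad dP=c_1\,d\nu^2.
$$
Both marginals of $P$ equal $\nu$, and $|c_1-c_0|\le C_\rho\delta$. The kernels $c_0,c_1$ are flat.

In this proof, let $\mathbf b$ be a $\nu$-orthonormal basis of the cosine polynomials of degree at most $m$ and $\nu$-mean zero. The constraint space $V$ is spanned by $\mathbf b(s)-\mathbf b(t)$, which has $P$-mean zero. Its Gram matrix is $\mathbf W=2\mathbf I-\mathbf B$, where $\mathbf B=\mathbf C+\mathbf C^\top$ and $\mathbf C$ is formed from $c_1$. Since $c_1\ge\rho/2$ off the diagonal, $\mathbf W\ge\rho\mathbf I$. Moreover,
$$
\mathbf W^{-1}=\tfrac12\mathbf I+\tfrac14\mathbf B+\tfrac14\mathbf B\mathbf W^{-1}\mathbf B.
$$
By Lemma A.1(c) and (4.1), $K(z,z')$ is a sum of eight nearly stationary kernels, each involving one endpoint of $z$ and one of $z'$. In particular, (L) holds with $8L$.

We apply Lemma 2.1 to $\psi^*$, with $\tau=C_\rho\|\psi^*\|_{\nu^2}=O_p(1)$. The norms of $L_2(P)$ and $L_2(\nu^2)$ are equivalent on $V$, so $\tau$ bounds $\xi$ in both. It also bounds $E(P_n|\xi|\mid T)=P_0(\phi|\xi|)$, because $\phi(z)\le C_\rho$ by Lemma A.2.

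*Step 2: the moments of $\Delta$.* We expand $E(P_n^{\otimes q}\mid T)$, for $q\le N^2$, in three stages.

1. Group the coordinates that fall on the same observation. This gives a partition $\mathcal A$, a factor $n^{-d_1}$ with $d_1=q-|\mathcal A|$, and the measure $\mathbf 1[\text{disjoint}]\,\phi\,dP_0^{|\mathcal A|}$.
2. Write $\phi$ as the sum of $\nabla_{|J|}(z_J)$ over the sets $J$ of blocks of $\mathcal A$.
3. Expand $\mathbf 1[\text{disjoint}]$ by Möbius inversion over the partitions $\mathcal B$ of the $2|\mathcal A|$ endpoints. The term for $\mathcal B$ identifies the endpoints within each block. It has coefficient $(2n)^{-d_2}\prod_{B\in\mathcal B}(-1)^{|B|-1}(|B|-1)!$, where $d_2=2|\mathcal A|-|\mathcal B|$.

Call a coordinate *idle* if it is a singleton of $\mathcal A$, does not belong to $J$, and has both endpoints singletons of $\mathcal B$. An idle coordinate contributes a tensor factor $P_0$ and nothing else. Hence, on expanding $(P_n-P)^{\otimes q}$, we find that $E(\Delta^{\otimes q}\mid T)$ is the same sum with $P_0-P$ in place of $P_0$ at each idle coordinate.

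Call the idle coordinates and the blocks in $J$ *marks*, and let $j$ be their number. By (5.2), they contribute a function of the marked variables only, bounded by $(L^C/\sqrt n)^j$. Counting coordinates gives $q\le2d+j$, where $d=d_1+d_2$. There are at most $L^{Cq}$ terms. In each, the coefficient times the function of the marks is bounded by
$$
L^{Cq}n^{-d-j/2}\le L^{Cq}h^{q/2}m^{-d}m^{-j/2}.\tag{5.3}
$$

*Step 3: verification of (2.2) and (2.4).* Double the graphs as in Section 4. A link carries $c_1$ at a $P$-vertex, $c_0$ at a non-idle $\Delta$-vertex, and the constant $1$ at an idle one. Doubling preserves $e-v$.

An identification made by $\mathcal A$ removes two vertices and one link. An identification made by $\mathcal B$ removes one vertex. Each thus raises $e-v$ by one, so the values of $\chi$ found in (i)–(iii) of Section 2 are unchanged. A term that identifies the two ends of a link vanishes, since $c_0(s,s)=0$.

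In (i), join the two fixed root variables by the kernel $1$. Lemma 2.2 and (5.3) then give both bounds in (2.2).

In (iii), each factor $\xi$ depends on the two ends of a link. The third assertion of Lemma 2.2 therefore gives $\int\xi^2|\omega_\Gamma|\le L^e\tau^2$. If the graph is connected, then $\chi=d-1$, and the term is at most $L^{Ck}h^km^{-1}\tau^2$.

If there are two components, we claim that each contributes at most $L^{Ck}\tau m^{-1/2}$. A component containing a mark is bounded in absolute value by Lemma 2.2 and takes a factor $m^{-1/2}$ from (5.3). A component without marks factors out of the integral. It equals $\iint\xi c_if\,d\nu^2$ with $i\in\{0,1\}$ and $f$ as in Lemma 2.3(b). The claim follows from that lemma and
$$
\iint\xi c_1\,d\nu^2=0,\qquad\Big|\iint\xi c_0\,d\nu^2\Big|\le C_\rho\delta\tau\le L\tau m^{-1/2}.
$$

So (2.4) holds. By Lemma 2.1, the weights exist with probability tending to one, $\max_j|n\pi_j-1|=o_p(1)$, and the estimator equals
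$$
\bar\psi-\bar\varphi_0-P_n(\Pi\psi^*-\varphi_0^*)+o_p(n^{-1/2}).\tag{5.4}
$$

*Step 4: the linear term.* Here no logarithmic loss is allowed. Let $f(s,t)=\alpha(s)-\alpha(t)$, where $\alpha$ may depend on $T$ and $\nu\alpha=0$. Then $\|\alpha\|\le C_\rho\|f\|_P$. By (5.1),
$$
E\big((P_nf)^2\mid T\big)=\frac{P_0(f^2\phi)}n+\iint_{\text{disjoint}}f(z)f(z')\big(1+\nabla_1(z)+\nabla_1(z')+\nabla_2(z,z')\big)\,dP_0^2.
$$
For each $z$, the pairs sharing an endpoint with $z$ have $\nu^2$-measure at most $2/n$. Since $\nabla_1$ is bounded, dropping the restriction to disjoint pairs costs at most $C_\rho\|\alpha\|^2/n$. Also $P_0f=\nu(\alpha(\lambda-\lambda'))$ and $E\|\lambda-\lambda'\|^2=O(1/n)$. Lemma A.2 with $q=2$ now gives
$$
E\big((P_nf)^2\mid T\big)\le C_\rho\|\alpha\|^2\big(n^{-1}+\|\lambda-\lambda'\|^2+\|\nabla_1\|^2+\|\nabla_2\|\big)=\|\alpha\|^2O_p(1/n).
$$
The function $\Pi\psi^*-\varphi_0^*$ has the form of $f$. By (5.4), it remains to show that its norm is $o_p(1)$.

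Write $\varphi_0=a(x)-a(y)$. Approximating $a$ by a cosine polynomial and using $\max_t|T_t-t|=o_p(1)$ shows that $\|\Pi\varphi_0^*-\varphi_0^*\|=o_p(1)$.

Put $\eta=\psi-\varphi_0$ and $\kappa(x,y)=(c\eta)(x,y)-(c\eta)(y,x)$. The orthogonality defining $\varphi_0$ means that $\int\kappa(x,y)\,dy=0$ for almost every $x$. Conditioning on one observation gives $E\|\int\kappa^*(\cdot,t)\,d\nu(t)\|^2=O(1/n)$. Hence, uniformly in $f$,
$$
|P(f\eta^*)|\le\Big|\iint\alpha(s)\kappa^*(s,t)\,d\nu^2\Big|+C_\rho\delta\|\alpha\|\|\eta^*\|_{\nu^2}=o_p(1)\|f\|_P.
$$
Thus $\|\Pi\eta^*\|=o_p(1)$, which completes the proof. ∎

## 6. The limit on the number of constraints

The preceding rates can be improved by at most a logarithmic factor. For known marginals, some logarithmic factor is necessary.

**Theorem 6.1.** *With probability tending to one, the EL-weights do not exist if $m\ge n$ in Section 3, if $m\ge4n/\log n$ in Section 4, or if $m\ge2n$ in Section 5.*

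PROOF. It suffices to find a linear combination of the constraints that is nonnegative at all observations and positive at one.

Sine polynomials of degree $n$ interpolate arbitrary values at $n$ distinct points of $(0,1)$. This settles the known constraints of Section 3. For the estimated ones, with probability tending to one some $r<n$ has $\sigma_r=\sigma_{r+1}=1$. Then $\mathbb G$ takes the value $r/n$ on the sample, but not $-r/n$. Use the sine polynomial equal to one at $r/n$ and to zero at the other points of $\Omega_n$.

In Section 5, use a cosine polynomial equal to one at the ranks of the $X_j$ and to zero at those of the $Y_j$.

In Section 4, let $M=\lceil2n/\log n\rceil$ and $t_i=(i-1/2)/M$, $i\le M$. The expected number of intervals $(t_i,t_{i+1})$ containing no $X_j$ is $(M-1)(1-1/M)^n\to\infty$. These events are negatively correlated, so some interval is empty with probability tending to one. For that interval take the classical Chebyshev–Markov–Stieltjes polynomial
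$$
g(t)=\frac{\cos^2(M\pi t)}{(\cos\pi t-\cos\pi t_i)(\cos\pi t-\cos\pi t_{i+1})}.
$$
It is $\cos(M\pi t)$ times a cosine polynomial of degree $M-2$. Hence it has integral zero and degree $2M-2\le m$. It is almost surely positive at every $X_j$. ∎

## Appendix

**The trigonometric kernels.**

**Lemma A.1.** *Let $m=o(n)$ and $L=(\log n)^3$. For large $n$ the following kernels are nearly stationary, and their absolute row integrals are $O(\log n)$.*

*(a) On $(0,1]$: the kernels $D_{\sin}$ and $2\sum_{k=1}^m\cos(k\pi s)\cos(k\pi t)$.*

*(b) On $\Omega_n$: the kernels $D_{\sin}(s-a,t-a')$ with $a,a'\in\{0,1/n\}$. Moreover, there is a sine polynomial $p$ of degree at most $m$ with $\int(1-p(t-a))^2d\nu(t)\le3/m$ for both values of $a$.*

*(c) On $\Omega_{2n}$: the reproducing kernel in $L_2(\nu)$ of the cosine polynomials of degree at most $m$ and $\nu$-mean zero.*

PROOF. The Dirichlet kernel $d(x)=\frac12+\sum_{k=1}^m\cos k\pi x$ satisfies $|d(x)|\le Cm/(1+m\operatorname{dist}(x,2\mathbb Z))$. We have
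$$
D_{\sin}(s,t)=d(s-t)-d(s+t),\qquad D_+(s,t):=1+2\sum_{k=1}^m\cos k\pi s\cos k\pi t=d(s-t)+d(s+t).
$$
Let $\langle x\rangle\in(-\frac12,\frac12]$ be $x$ modulo one. Take $D^\circ(s,t)=d(\langle s-t\rangle-a+a')$, with $a=a'=0$ in (a) and (c). This kernel is invariant and $O(m)$, with absolute row integrals $O(\log n)$.

Write $\partial s=\min(s,1-s)$. We claim that each kernel $D$ in the lemma satisfies
$$
|D-D^\circ|(s,t)\le\frac{Cm}{1+m\,\partial s+m\,\partial t}.\tag{A.1}
$$
In (a) and (b) this holds because $\operatorname{dist}(s+t,2\mathbb Z)$ and $1-|s-t|$ are at least $\partial s+\partial t$. Shifts of order $1/n$ and bounded terms only change the constant.

For (c), let $\mathbf b_+=(1,\sqrt2\cos\pi t,\dots,\sqrt2\cos m\pi t)^\top$. The trapezoidal rule with $2n$ intervals is exact for cosine polynomials of degree below $4n$. So the Gram matrix of $\mathbf b_+$ under $\nu$ is
$$
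\mathbf I+(4n)^{-1}\big(\mathbf b_+(1)\mathbf b_+(1)^\top-\mathbf b_+(0)\mathbf b_+(0)^\top\big).
$$
Inverting it by a Neumann series gives
$$
D(s,t)=D_+(s,t)-1+\sum_{i,j\in\{0,1\}}\alpha_{ij}D_+(s,i)D_+(j,t),\qquad|\alpha_{ij}|\le C/n.
$$
As $|D_+(s,i)|\le Cm/(1+m\,\partial s)$, (A.1) follows.

The right side of (A.1) has row integrals $O(\log n)$. Its square has integral $O(\log n)$, and integral $O(m)$ along the diagonal. These bounds hold on the grids too, since their mesh is below $1/m$.

It remains to examine the signed row and column integrals. They vanish for the cosine kernels. For the sine kernels they equal $p$ or its shift, where $p$ is the sine expansion of the constant $1$ truncated at degree $m$. On $(0,1]$ the $k$th coefficient in the basis $\sqrt2\sin k\pi t$ is at most $\sqrt2/k$. On the grid it is $\sqrt2\,n^{-1}\sum_{r=1}^{n-1}\sin(k\pi r/n)$ for either shift, which obeys the same bound for $k<n$. Parseval's identity gives $\|1-p\|^2\le1/n+2/m\le3/m$, the term $1/n$ accounting for the endpoint of the grid. ∎

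**The random matching.** Cumulant bounds for uniform matchings were given by Féray (2018). Conditioning a paired sample on its order statistics was used by Harchaoui, Liu and Pal (2024) for weighted permutations. We need the following estimate for weighted matchings and growing order.

**Lemma A.2.** *In the setting of Section 5, let $1\le r\le n^{1/4}$ and $q\ge2$. For large $n$, $\phi(z_1,\dots,z_r)\le C_\rho^r$ and*
$$
\Big(E\int|\nabla_r|^q\,d\nu^{2r}\Big)^{1/q}\le(C_\rho qr)^{Cr}n^{-r/2}.
$$

PROOF. Let $\gamma(x,y)=(c(x,y)+c(y,x))/2$. For a set $S$ of pooled values, let $\operatorname{haf}(S)$ be the sum, over the perfect matchings of $S$, of the product of $\gamma$ over the pairs.

List the pooled values in uniformly random order. The list has density $\operatorname{haf}/(2n-1)!!$ on $[0,1]^{2n}$. Let $z_1,\dots,z_r$ be its first $r$ consecutive pairs, and let $U$ be the set of remaining values. It suffices to bound the $L_q$ norm of $\nabla_r$ at these pairs. With $[r]=\{1,\dots,r\}$, put
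$$
\Phi(I)=\frac{\operatorname{haf}(U\cup z_I)}{(2n)^{|I|}\operatorname{haf}(U)},\qquad I\subset[r].
$$
By (5.1), $\phi(z_I)=\Phi([r]\setminus I)/\Phi([r])$. Therefore
$$
|\nabla_r|=\frac1{\Phi([r])}\Big|\sum_I(-1)^{r-|I|}\Phi(I)\Big|.\tag{A.2}
$$

Introduce an auxiliary law, with expectation $E'$. Under it the first $2r$ values are independent and uniform, and $U$ is the pooled sample of independent $Z_1',\dots,Z'_{n-r}\sim Q$, in random order. Define
$$
f_{ab}(x,y)=\frac{\gamma(a,x)\gamma(b,y)+\gamma(a,y)\gamma(b,x)}{2\gamma(x,y)}.
$$
Then $\rho^3\le f_{ab}\le\rho^{-3}$. Since $f_{ab}$ is symmetric, $Qf_{ab}=1$ for almost all $a,b$.

Classify the matchings of $U\cup z_I$ by the partial matching $M$ that they induce on the points of $z_I$. Arrange the $2j$ points of $z_I$ not covered by $M$ in pairs $(a_l,b_l)$. In doing so, keep every $z_i$ untouched by $M$, and pair the other points by a rule depending only on $M$. Given $U$, the matching formed by the $Z_i'$ has probability proportional to the product of $\gamma$. Consequently,
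$$
\Phi(I)=E'\Big[\sum_M\prod_{\{a,b\}\in M}\frac{\gamma(a,b)}{2n}\cdot\frac1{n^j}\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^jf_{a_lb_l}(Z'_{i_l})\ \Big|\ U,z_1,\dots,z_r\Big].\tag{A.3}
$$

The term $M=\emptyset$ gives $\Phi(I)\ge(\rho^3/2)^r$, which proves the bound on $\phi$. Summing all terms gives $\Phi(I)\le\rho^{-3r}\exp(r^2/(n\rho))\le C_\rho^r$. The density of the true law of the list with respect to the auxiliary one is
$$
\Phi([r])\,\frac{(2n)^r(2n-2r-1)!!}{(2n-1)!!}\le C_\rho^r.
$$
It thus suffices to bound the alternating sum in (A.2) under $E'$.

Remove the distinctness restriction in (A.3) by Möbius inversion over the partitions of the $j$ pairs. A block $B$ contributes
$$
(-1)^{|B|-1}(|B|-1)!\;n^{-|B|}\sum_{i\le n-r}\prod_{l\in B}f_{a_lb_l}(Z'_i).
$$
A term is now specified by $M$ and the blocks of size at least two, and there are at most $(2r)^{3r}$ such specifications. Let $J$ be the set of $i$ such that $z_i$ is touched by $M$ or lies in one of these blocks. The term occurs exactly when $I\supset J$, and it equals
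$$
\Xi\prod_{i\in I\setminus J}\bar f_i,\qquad\bar f_i=\frac1n\sum_{l\le n-r}f_{z_i}(Z'_l),
$$
where $\Xi$ does not depend on $I$.

Each pair of $M$ brings a factor $1/n$ and touches at most two of the $z_i$. Each block with $|B|\ge2$ brings a factor $n^{1-|B|}\le n^{-|B|/2}$. Hence $|\Xi|\le C_\rho^r\,r!\,n^{-|J|/2}$.

The alternating sum over $I$ turns the term into $\Xi\prod_{i\notin J}(\bar f_i-1)$. By Hoeffding's inequality, $\bar f_i-1$ has $L_{qr}$ norm at most $r/n+C_\rho\sqrt{qr/n}$. Hölder's inequality, Jensen's inequality for the conditional expectation in (A.3), and summation over the terms complete the proof. ∎

## References

Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems* **30**.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19**, 1316–1346.

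Chaudhuri, P. (1992). Multivariate location estimation using extension of R-estimates through U-statistics type approach. *Ann. Statist.* **20**, 897–916.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

Féray, V. (2018). Weighted dependency graphs. *Electron. J. Probab.* **23**.

Harchaoui, Z., Liu, L. and Pal, S. (2024). Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli* **30**.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

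Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. *J. Multivariate Anal.* **95**, 385–409.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954–981.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* **56**, 1168–1186.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

Wang, S. and Peng, H. (2023a). Improving estimation efficiency in structural equation models by an easy empirical likelihood approach. arXiv:2301.09704.

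Wang, S. and Peng, H. (2023b). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.
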